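# AN ELEMENTARY CONVERGENCE PROOF FOR SCALAR QUANTILE OPTIMIZATION WITH ASYMMETRIC SIGNUM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the asymmetric signum algorithm of Kim and Powell converges almost surely to the unique minimizer of a quantile of a convex random function of one variable, under a weakened form of their monotonicity assumption. No moments are required, and the stepsizes may be random. The proof uses no martingale convergence theorem, maximal inequality or crossing argument, and it never differentiates a quantile. The original statement needs two corrections: its signum indices must be exchanged, and the mean step must not vanish away from the minimizer. We show that both corrections are necessary.

**Key words.** quantile optimization, stochastic approximation, signum functions, almost sure convergence

**AMS subject classification.** 62L20, 90C15

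## 1. Introduction.

A cost with heavy tails may have no expectation, but it always has quantiles. Kim and Powell [9] proposed minimizing a quantile of a convex random function by a recursion that sees only the sign of a sampled derivative. Their main result [9, Theorem 3.3] asserts almost sure convergence for a scalar control, provided that the sample functions and their derivatives are ordered alike or oppositely. Their argument first interchanges the derivative with the quantile operator. It then repeats the supermartingale analysis that they give for computing the quantile of a random variable [9, Theorem 2.1].

Recursions of this kind go back to Robbins and Monro [11], who proved convergence in mean square. Almost sure convergence is due to Blum [2] and, more generally, Dvoretzky [6]. Derman and Sacks [5] shortened Dvoretzky's proof, and the authors of [14] chose that version for formal verification because it appeared to them the shortest. It combines the convergence of a martingale series with a lemma on real sequences. The usual route today is the almost supermartingale theorem of Robbins and Siegmund [12]. That theorem is quick to apply, but the work lies in its proof, which rests on Doob's convergence theorem.

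The approach closest to ours uses a deterministic lemma of Alber, Iusem and Solodov [1], a variant of which Orabona [10] applied to stochastic gradient descent. The lemma says that a nonnegative sequence $L_n$ tends to zero if $\sum\gamma_n=\infty$, $\sum\gamma_nL_n<\infty$ and $|L_{n+1}-L_n|\le\gamma_n$. It could replace martingale convergence here, but its usual proof requires an analysis of the excursions of $L_n$ between two levels.

Our first simplification is that, for square-summable stepsizes, the inequality

$$|L_{n+1}^2-L_n^2|\le 2\gamma_nL_n+\gamma_n^2$$

does the work of all these tools. The right side is summable, so $L_n^2$ converges. The device of passing to a power is borrowed: it appears in continuous time in versions of Barbălat's lemma ([13], [7, Lemma 6]). Bottou [3] similarly bounds the expected increments of a squared gradient, before appealing to quasi-martingale convergence. We obtain the bound on $\sum\gamma_nL_n$ by the original telescoping argument of [11]. Our function $L$ is the integral of the mean step, a standard Lyapunov function for quantile estimation (see [4]).

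Our second simplification removes the interchange of derivative and quantile. Only the sign of the mean step matters, and we find it by choosing one outcome in the intersection of two events whose probabilities add up to more than one.

Theorem 3.3 of [9] is false as printed, so we prove it with two corrections. The indices $\alpha$ and $1-\alpha$ must be exchanged, and the mean step must be nonzero away from the minimizer, a property that [9] uses without assuming it. These corrections lose no valid case: whenever the recursion converges to its target for all starting points and admissible stepsizes, our Theorem 2.1 applies. The multivariable extension, stated without proof as [9, Theorem 3.4], fails for a separate reason, and we do not claim it.

In §2, we prove the convergence result and apply it to the quantile of a random variable. In §3, we determine the sign of the mean step and deduce the main theorem. These two sections contain the whole convergence proof. In §4, we show that the corrections are necessary, and in §5 we conclude.

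## 2. Converging to the Quantile of a Random Variable.

This section treats a recursion that covers both algorithms of [9]. Let $\Theta\subseteq\mathbb R$ be a closed interval, possibly unbounded, and let $\Pi$ be the nearest-point projection onto $\Theta$. No projection is written in [9]. It has no effect if $\Theta=\mathbb R$ or if the unprojected iterates stay in $\Theta$.

Given a filtration $(\mathcal F_n)_{n\ge0}$, we call stepsizes $\gamma_n\ge0$ *admissible* if $\gamma_n$ is $\mathcal F_n$-measurable and

$$\sum_{n=0}^\infty\gamma_n=\infty,\qquad \sum_{n=0}^\infty\gamma_n^2<\infty\qquad a.s.$$

**Theorem 2.1.** *Let $h:\Theta\to[-1,1]$ be nondecreasing, let $\theta_0\in\Theta$, and let*

$$\theta_{n+1}=\Pi(\theta_n-\gamma_ns_{n+1}), \tag{2.1}$$

*where the stepsizes are admissible, $s_{n+1}$ is $\mathcal F_{n+1}$-measurable, $|s_{n+1}|\le1$ and $\mathbb E[s_{n+1}\mid\mathcal F_n]=h(\theta_n)$. If $\theta^*\in\Theta$ satisfies*

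$$(\theta-\theta^*)\,h(\theta)>0,\qquad\forall\theta\in\Theta\setminus\{\theta^*\}, \tag{2.2}$$

*then $\theta_n\to\theta^*$ almost surely.*

**Proof:** Define

$$L(\theta):=\int_{\theta^*}^{\theta}h(u)\,du,\qquad L_n:=L(\theta_n),\qquad r_n:=\theta_n-\theta^*.$$

The function $L$ is 1-Lipschitz, vanishes at $\theta^*$, and increases strictly as $\theta$ moves away from $\theta^*$. It is therefore enough to show that $L_n\to0$. Since $h$ is nondecreasing, $0\le L_n\le r_nh(\theta_n)$.

Projection does not increase the distance to a point of $\Theta$, so

$$r_{n+1}^2\le r_n^2-2\gamma_nr_ns_{n+1}+\gamma_n^2. \tag{2.3}$$

Fix $K\in\mathbb N$ and let $I_n$ be the indicator of $\{\gamma_0^2+\dots+\gamma_n^2\le K\}$. Then $I_n$ is $\mathcal F_n$-measurable and $I_{n+1}\le I_n$. Multiplying (2.3) by $I_n$ makes each term bounded, and taking expectations gives

$$2\,\mathbb E[I_n\gamma_nL_n]\le\mathbb E[I_nr_n^2]-\mathbb E[I_{n+1}r_{n+1}^2]+\mathbb E[I_n\gamma_n^2].$$

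Summing over $n$ gives $2\,\mathbb E\sum_nI_n\gamma_nL_n\le r_0^2+K$. On almost every path, some $K$ makes every $I_n$ equal to 1. Hence

$$\sum_{n=0}^\infty\gamma_nL_n<\infty\qquad a.s. \tag{2.4}$$

Next, $|L_{n+1}-L_n|\le|\theta_{n+1}-\theta_n|\le\gamma_n$, and therefore

$$|L_{n+1}^2-L_n^2|\le2\gamma_nL_n+\gamma_n^2. \tag{2.5}$$

The right side is almost surely summable, so $L_n^2$ converges. A positive limit would contradict (2.4), because $\sum\gamma_n=\infty$. Thus $L_n\to0$ almost surely. □

Fix $\alpha\in(0,1)$. For a real random variable $X$ and for $\beta\in(0,1)$, write

$$Q_\alpha X:=\inf\{b:\mathbb P[X\le b]\ge\alpha\},\qquad sgn_\beta(u):=\mathbf 1_{\{u\ge0\}}-\beta.$$

We say that the $\alpha$-quantile of $X$ is *unique* if $\mathbb P[X\le b]>\alpha$ for every $b>Q_\alpha X$. The following is [9, Theorem 2.1], with continuity of the distribution dropped and uniqueness added. We show in §4 that uniqueness is necessary.

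**Corollary 2.2.** *Suppose the $\alpha$-quantile of $X$ is unique. For each $n\ge0$, let $X_{n+1}$ be an $\mathcal F_{n+1}$-measurable copy of $X$, independent of $\mathcal F_n$. For any $Y_0\in\mathbb R$ and any admissible stepsizes, the iterates*

$$Y_{n+1}=Y_n-\gamma_n\,sgn_\alpha(Y_n-X_{n+1})$$

*converge almost surely to $Q_\alpha X$.*

**Proof:** Apply Theorem 2.1 with $\Theta=\mathbb R$, $\theta^*=Q_\alpha X$ and $h(y)=\mathbb P[X\le y]-\alpha$. □

## 3. Minimizing the Quantile of a Random Function.

In this section, we verify (2.2) for the optimization algorithm.

### 3.1. Monotonicity and the Sign of the Derivative.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, and let $F:\Theta\times\Omega\to\mathbb R$ be measurable in $\omega$ and convex and continuous in $\theta$. Let $F'(\theta,\omega)$ be a jointly measurable choice of subgradient. An infinite one-sided derivative is allowed at an endpoint of $\Theta$. We write $F(\theta)$ and $F'(\theta)$ for the corresponding random variables. As the notation of [9] presupposes, we assume that

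$$\theta^\alpha:=\operatorname*{argmin}_{\theta\in\Theta}Q_\alpha F(\theta)$$

exists and is unique.

We consider two alternative assumptions, each required for all $\theta\in\Theta$ and $\omega_1,\omega_2\in\Omega$:

$$F(\theta,\omega_1)<F(\theta,\omega_2)\ \Longrightarrow\ F'(\theta,\omega_1)\le F'(\theta,\omega_2), \tag{3.1}$$

$$F(\theta,\omega_1)<F(\theta,\omega_2)\ \Longrightarrow\ F'(\theta,\omega_1)\ge F'(\theta,\omega_2). \tag{3.2}$$

These are implied by the equivalences numbered (3.1) and (3.2) in [9], and they are strictly weaker. For example, the newsvendor cost $c\theta-p\min\{\theta,D\}$ satisfies our (3.1), since both the cost and its subgradient $c-p\mathbf 1_{\{\theta\le D\}}$ are nonincreasing in the demand $D$. It violates the equivalence, since two demands below $\theta$ give different costs and the same derivative.

**Proposition 3.1.** *Assume (3.1). Then, for $t\in\Theta$,*

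$$\mathbb P[F'(t)<0]\ge\alpha\quad\text{if }t<\theta^\alpha,\qquad\qquad\mathbb P[F'(t)>0]>1-\alpha\quad\text{if }t>\theta^\alpha.$$

*The first inequality is also strict if the $\alpha$-quantile of $F(\theta^\alpha)$ is unique.*

**Proof:** Choose $b$ with $Q_\alpha F(\theta^\alpha)<b<Q_\alpha F(t)$, and let

$$\mathcal A:=\{F(\theta^\alpha)\le b\},\qquad\mathcal B:=\{F(t)>b\}.$$

Then $\mathbb P[\mathcal B]>1-\alpha$ and $\mathbb P[\mathcal A]\ge\alpha$, the latter strictly if the quantile is unique. Hence there is some $\omega_0\in\mathcal A\cap\mathcal B$. For every $\omega\in\mathcal A\cap\mathcal B$, convexity gives

$$(t-\theta^\alpha)F'(t,\omega)\ge F(t,\omega)-F(\theta^\alpha,\omega)>0. \tag{3.3}$$

Let $t<\theta^\alpha$. If $\omega\in\mathcal A\setminus\mathcal B$, then $F(t,\omega)\le b<F(t,\omega_0)$, so $F'(t,\omega)\le F'(t,\omega_0)<0$. Together with (3.3), this shows that $F'(t)<0$ on all of $\mathcal A$.

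Let $t>\theta^\alpha$. If $\omega\in\mathcal B\setminus\mathcal A$, then $\Delta:=F(\cdot,\omega)-F(\cdot,\omega_0)$ is positive at $\theta^\alpha$. As a difference of continuous convex functions, $\Delta$ is absolutely continuous on $[\theta^\alpha,t]$. By (3.1), $(\Delta^2)'=2\Delta\Delta'\ge0$ almost everywhere, so $\Delta$ cannot reach zero on this interval. Thus $\Delta(t)>0$, and $F'(t,\omega)\ge F'(t,\omega_0)>0$. Together with (3.3), this shows that $F'(t)>0$ on all of $\mathcal B$. □

### 3.2. Convergence of the Algorithm.

For each $n\ge0$, let $\xi_{n+1}$ be an $\mathcal F_{n+1}$-measurable sample from $(\Omega,\mathcal F,\mathbb P)$, independent of $\mathcal F_n$. We can now prove the corrected form of [9, Theorem 3.3].

**Theorem 3.2.** *Let $F$ and $\theta^\alpha$ be as in §3.1. Assume either that (3.1) holds and $\beta=1-\alpha$, or that (3.2) holds and $\beta=\alpha$. Suppose also that*

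$$\mathbb P[F'(\theta)\ge0]\ne\beta,\qquad\forall\theta\in\Theta\setminus\{\theta^\alpha\}. \tag{3.4}$$

*Then, for any $\theta_0\in\Theta$ and any admissible stepsizes, the iterates*

$$\theta_{n+1}=\Pi\Big(\theta_n-\gamma_n\,sgn_\beta\big(F'(\theta_n,\xi_{n+1})\big)\Big)$$

*converge almost surely to $\theta^\alpha$. Condition (3.4) holds automatically if the $\alpha$-quantile of $F(\theta^\alpha)$ is unique.*

**Proof:** The recursion is (2.1) with $h(\theta)=\mathbb P[F'(\theta)\ge0]-\beta$, which is nondecreasing by convexity. Under (3.1), apply Proposition 3.1 to $F$. Under (3.2), apply it to the function $F(-\theta,\omega)$ on $-\Theta$, which satisfies (3.1) with subgradient $-F'(-\theta,\omega)$. In both cases,

$$\mathbb P[F'(t)<0]\ge1-\beta\quad\text{if }t<\theta^\alpha,\qquad\qquad\mathbb P[F'(t)>0]\ge\beta\quad\text{if }t>\theta^\alpha.$$

Hence $h\le0$ to the left of $\theta^\alpha$ and $h\ge0$ to the right. If the quantile of $F(\theta^\alpha)$ is unique, all these inequalities are strict, which gives (3.4). Under (3.4) we have (2.2) with $\theta^*=\theta^\alpha$, and Theorem 2.1 applies. □

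## 4. Necessity of the Corrections.

This section explains the differences between our statements and those of [9]. Nothing in it is needed for the proofs above.

### 4.1. The Sign Condition.

**Proposition 4.1.** *In the setting of Theorem 2.1, suppose that (2.2) fails at some $t\ne\theta^*$. Take $\theta_0=t$ and deterministic admissible stepsizes with $\sum\gamma_n^2<(t-\theta^*)^2$. Then $\theta_n$ does not converge almost surely to $\theta^*$.*

**Proof:** By symmetry, assume $t>\theta^*$ and $h(t)\le0$. Let $u_n:=\max\{t-\theta_n,0\}$. Then

$$u_0=0,\qquad u_{n+1}\le|u_n+\gamma_ns_{n+1}|,\qquad u_nh(\theta_n)\le0.$$

Hence $\mathbb E[u_{n+1}^2]\le\mathbb E[u_n^2]+\gamma_n^2$. If $\theta_n\to\theta^*$ almost surely, Fatou's lemma gives $(t-\theta^*)^2\le\sum\gamma_n^2$, a contradiction. □

Such stepsizes exist: take $\gamma_n=\delta/(n+1)$ with $\delta>0$ small. Thus (2.2) is necessary and sufficient for convergence from all starting points with all admissible stepsizes. The same is therefore true of (3.4) in Theorem 3.2, and of uniqueness of the quantile in Corollary 2.2.

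### 4.2. Counterexamples.

Let $\Theta=[-2,2]$, let $U$ take values in $(-1,1)$, and set

$$F(\theta)=\tfrac12\theta^2+(\theta+3)U,\qquad F'(\theta)=\theta+U.$$

Both expressions increase strictly with $U$, so the equivalence (3.1) of [9] holds. If $\gamma_n\le1$, the iterates stay in $\Theta$ without projection.

*The indices.* Let $U$ be uniform on $(-1,1)$. Then $Q_\alpha F(\theta)=\frac12\theta^2+(\theta+3)(2\alpha-1)$, so $\theta^\alpha=1-2\alpha$. Theorem 3.3 of [9] prescribes $sgn_\alpha$, for which $h(\theta)=(1+\theta)/2-\alpha$ on $[-1,1]$. By Theorem 2.1, those iterates converge to $2\alpha-1$, which differs from $\theta^\alpha$ unless $\alpha=1/2$. The newsvendor recursion in [9, §3.4] does have the correct index, since it uses $sgn_\alpha$ to minimize a $(1-\alpha)$-quantile.

*A vanishing mean step.* Let $\alpha=1/2$ and let $U$ be uniform on $(-1,-\frac12)\cup(\frac12,1)$. The minimizer $\theta^\alpha=1/2$ is unique, but $h=0$ on $[-\frac12,\frac12]$. Thus the assumptions of [9] do not imply (3.4), and Proposition 4.1 shows that convergence to $\theta^\alpha$ can fail. Taking $X=U$ shows likewise that a continuous distribution does not suffice in [9, Theorem 2.1].

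*Several variables.* An example of Karimireddy et al. [8, Counterexample 2] refutes [9, Theorem 3.4]. Take $\alpha=1/2$ and the deterministic function

$$F(x,y)=\tfrac12|x+y|+|x-y|$$

on $[-2,2]^2$. The monotonicity assumptions hold trivially. Use $\gamma_n=1/(n+1)$ in both coordinates, and start with $x+y=1$ and $x-y$ an irrational number in $(-1,1)$. At each step the partial derivatives have opposite signs, so $x+y$ is unchanged, while $x-y$ remains irrational and in $(-1,1)$. The iterates never approach the minimizer $(0,0)$.

## 5. Conclusion.

We have proved the scalar quantile optimization theorem of Kim and Powell, with corrected indices, under a nondegeneracy condition that is also necessary. Convergence follows from two elementary inequalities, (2.3) for the squared distance and (2.5) for the square of the integrated mean step. Almost sure convergence comes from the fact that a nonnegative series with finite expectation is almost surely finite. Comparison with a single sample function identifies the limit as the minimizer of the quantile.
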